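\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}

\title{A short convergence proof of the primal-dual fixed-point algorithm
for the sum of three convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal-dual fixed-point (PDFP) algorithm of Chen, Huang and Zhang minimizes
the sum of three convex functions, of which one is smooth and another is
composed with a linear map. We give a short proof of their convergence theorem,
with the same hypotheses and the whole range of parameters. One iteration is
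written as two evaluations of a single proximity operator on the primal-dual
space. One application of an elementary three-point inequality then gives the
descent estimate, since the terms coupling the primal and dual variables vanish
by skew-symmetry. The argument also recovers the known linear rate and extends
convergence to the endpoint $\lambda=1/\lambda_{\max}(BB^T)$.
\end{abstract}

\section{Introduction}

This paper concerns the minimization problem
\begin{equation}\label{eq:problem}
  \min_{x\in\mathbb{R}^n}\quad f_1(x)+f_2(Bx)+f_3(x).
\end{equation}
Here $B$ is an $m\times n$ matrix, each $f_i$ is proper, lower semi-continuous
and convex, and $\nabla f_1$ exists on $\mathbb{R}^n$ and is $1/\beta$-Lipschitz,
with $\beta\in(0,+\infty]$. The fused LASSO and constrained total variation
restoration are typical instances. To solve \eqref{eq:problem}, Chen, Huang and
Zhang \cite{CHZ16} introduced the iteration
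\begin{equation}\label{eq:pdfp}
(\mathrm{PDFP})\quad\left\{
\begin{aligned}
 y^{k+1}&=\prox_{\gamma f_3}(x^k-\gamma\nabla f_1(x^k)-\lambda B^Tv^k),\\
 v^{k+1}&=(I-\prox_{\frac{\gamma}{\lambda}f_2})(By^{k+1}+v^k),\\
 x^{k+1}&=\prox_{\gamma f_3}(x^k-\gamma\nabla f_1(x^k)-\lambda B^Tv^{k+1}),
\end{aligned}\right.
\end{equation}
which extends earlier schemes for $f_3=0$ \cite{CHZ13} and for $f_3$ an
indicator function \cite{KLSX12}. Their main result \cite[Theorem 3.1]{CHZ16} is
that PDFP converges whenever $0<\lambda<1/\lambda_{\max}(BB^T)$ and
$0<\gamma<2\beta$.

Several other methods for \eqref{eq:problem} can be analyzed through averaged
operators. They include Condat's algorithm \cite{C13}, PD3O \cite{Y18} and PDDY
\cite{SCMR22}. Dai and Yan \cite{DY26} recently gave a unified rate analysis of
these three, which does not cover \eqref{eq:pdfp} for general $f_3$. Tang, Wu
and Zhu \cite{TWZ17} obtain PDFP by stopping the inner loop of a
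forward-backward method after one step. Their convergence proof needs summable
inner errors, so it does not apply to this truncation. The simplest proof for
PDFP that we know of is therefore still the original one. It estimates the
primal and dual errors separately, regroups their sum into four residual terms,
and deduces from these that successive iterates approach each other.

The proof below dispenses with these three stages. Its starting point is that
the pairs $(v^{k+1},y^{k+1})$ and $(v^{k+1},x^{k+1})$ are values of \emph{the
same} proximity operator, at arguments that differ only by
$(0,\lambda B^T(v^{k+1}-v^k))$. This gives PDFP the shape of an extragradient
method, and a single three-point inequality handles $f_2$, $f_3$ and $B$
together. The tools are classical. The product space with a skew operator is
that of Brice\~no-Arias and Combettes \cite{BC11}, the inequality is the basic
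estimate for extragradient methods \cite{K76,N04}, and the closing compactness
argument is the one used for paracontractions \cite{EKN92}. Our contribution is
the reformulation that makes them apply. Apart from three textbook facts,
everything needed is proved here.

Section \ref{sec:algorithm} lists those facts and rewrites the iteration.
Section \ref{sec:convergence} proves the convergence theorem and then treats the
endpoint value of $\lambda$ and the linear rate. Section \ref{sec:connections}
compares the proof with earlier ones.

\section{Primal-dual fixed-point algorithm}\label{sec:algorithm}

\subsection{Preliminaries and notations}

As in \cite{CHZ16}, we assume throughout that \eqref{eq:problem} has a solution
and that
\begin{equation}\label{eq:cq}
  0\in\ri\big(\dom f_2-B(\dom f_3)\big),
\end{equation}
where $\ri$ is the relative interior. Fix $\gamma,\lambda>0$ and put
$\theta=\lambda\,\lambda_{\max}(BB^T)$. If $\beta=+\infty$, we replace it by any
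finite number larger than $\gamma/2$. The following facts can be found in
\cite{BC17}.
\begin{itemize}
\item[(F1)] Let $f$ be proper, lower semi-continuous and convex on a Euclidean
space, with conjugate $f^*$. The map
$\prox_f(a)=\arg\min_p\{f(p)+\frac12\|p-a\|^2\}$ is continuous,
$p=\prox_f(a)$ is equivalent to $a-p\in\partial f(p)$, and
$I-\prox_f=\prox_{f^*}$.
\item[(F2)] Under \eqref{eq:cq}, $x$ solves \eqref{eq:problem} if and only if
$0\in\nabla f_1(x)+B^T\partial f_2(Bx)+\partial f_3(x)$.
\item[(F3)] (Baillon--Haddad) For all $x,x'\in\mathbb{R}^n$,
$\langle\nabla f_1(x)-\nabla f_1(x'),x-x'\rangle
\ge\beta\|\nabla f_1(x)-\nabla f_1(x')\|^2$.
\end{itemize}

For pairs $u=(v,x)\in\mathbb{R}^m\times\mathbb{R}^n$ we use the inner product
$\langle u,u'\rangle_\lambda=\lambda\langle v,v'\rangle+\langle x,x'\rangle$ and
its norm $\|\cdot\|_\lambda$. With $h=\frac{\gamma}{\lambda}f_2$, define
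\[
 Gu=(v,\ x-\gamma\nabla f_1(x)),\qquad
 Su=(-Bx,\ \lambda B^Tv),\qquad
 Pu=\big((I-\prox_h)(v),\ \prox_{\gamma f_3}(x)\big).
\]
For this inner product $S$ is skew, that is, $\langle Su,u\rangle_\lambda=0$.
Moreover, $P$ is the proximity operator of $F(v,x)=\lambda h^*(v)+\gamma f_3(x)$,
because the minimization separates in $v$ and $x$ and $\prox_{h^*}=I-\prox_h$.

\subsection{Reformulation of PDFP}

Let one step of \eqref{eq:pdfp} from $u=(v,x)$ produce $y$, $v^+$ and $x^+$, and
write
\[
  Tu=(v^+,x^+),\qquad p=(v^+,y),\qquad e=(0,\ \lambda B^T(v^+-v)).
\]
The operator $T$ is continuous, and the iterates $u^k=(v^k,x^k)$ satisfy
$u^{k+1}=Tu^k$. Since
$Gu-Sp=(v+By,\ x-\gamma\nabla f_1(x)-\lambda B^Tv^+)$, the first two and the
last two lines of \eqref{eq:pdfp} read, respectively,
\begin{equation}\label{eq:form}
  \boxed{\;p=P(Gu-Sp+e),\qquad Tu=P(Gu-Sp).\;}
\end{equation}

If $v^+=v$, then $e=0$ and $Tu=p$. Hence $Tu=u$ if and only if $p=u$, that is,
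$y=x$ and $v^+=v$. By (F1), these two equations are equivalent to
\[
  -\nabla f_1(x)-B^T(\tfrac{\lambda}{\gamma}v)\in\partial f_3(x),\qquad
  \tfrac{\lambda}{\gamma}v\in\partial f_2(Bx).
\]
With (F2), this proves the following characterization, which is essentially
\cite[Theorem 2.1]{CHZ16}.

\begin{theorem}\label{thm:fixed}
We have $Tu=u$ if and only if $p=u$. A point $x$ solves \eqref{eq:problem} if
and only if $(v,x)$ is a fixed point of $T$ for some $v$. In particular, $T$ has
a fixed point.
\end{theorem}

\section{Convergence analysis}\label{sec:convergence}

\subsection{Convergence}

\begin{lem}\label{lem:three}
Let $f$ be proper, lower semi-continuous and convex on a Euclidean space, and
let $p,q,r$ be the images of $a,b,c$ under $\prox_f$. Then
\[
  \|q-r\|^2\le 2\langle b-c,p-r\rangle-\|p-r\|^2+\|a-b\|^2 .
\]
\end{lem}

\begin{proof}
By (F1),
\begin{equation}\label{eq:cycle}
\begin{aligned}
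 \langle a-p,q-p\rangle&\le f(q)-f(p),\\
 \langle b-q,r-q\rangle&\le f(r)-f(q),\\
 \langle c-r,p-r\rangle&\le f(p)-f(r).
\end{aligned}
\end{equation}
The right sides sum to zero. Adding and multiplying by $2$ gives
\[
 \|p-q\|^2+\|q-r\|^2+\|p-r\|^2
 \le 2\langle a-b,p-q\rangle+2\langle b-c,p-r\rangle .
\]
Now use $2\langle a-b,p-q\rangle\le\|a-b\|^2+\|p-q\|^2$.
\end{proof}

\begin{lem}\label{lem:descent}
Let $u^*=(v^*,x^*)$ be a fixed point of $T$. For any $u=(v,x)$, put
\[
 w=u^*+Gu-Gu^*=\big(v,\ x-\gamma(\nabla f_1(x)-\nabla f_1(x^*))\big).
\]
Then
\begin{equation}\label{eq:descent}
 \|Tu-u^*\|_\lambda^2\le\|u-u^*\|_\lambda^2
 -\Big(\frac{2\beta}{\gamma}-1\Big)\|u-w\|_\lambda^2
 -(1-\theta)\|w-p\|_\lambda^2 .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:form} and Theorem \ref{thm:fixed}, $P$ maps the points
\[
  a=Gu-Sp+e,\qquad b=Gu-Sp,\qquad c=Gu^*-Su^*
\]
to $p$, $Tu$ and $u^*$. Since $b-c=(w-u^*)-S(p-u^*)$ and $S$ is skew, Lemma
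\ref{lem:three} gives
\begin{equation}\label{eq:main}
\begin{aligned}
 \|Tu-u^*\|_\lambda^2
 &\le 2\langle w-u^*,p-u^*\rangle_\lambda-\|p-u^*\|_\lambda^2+\|e\|_\lambda^2\\
 &=\|w-u^*\|_\lambda^2-\|w-p\|_\lambda^2+\|e\|_\lambda^2 .
\end{aligned}
\end{equation}
The first component of $w-p$ is $v-v^+$, so
\begin{equation}\label{eq:error}
 \|e\|_\lambda^2=\lambda^2\|B^T(v^+-v)\|^2
 \le\theta\lambda\|v^+-v\|^2\le\theta\|w-p\|_\lambda^2 .
\end{equation}
Finally, (F3) says that
$\langle u-w,u-u^*\rangle_\lambda\ge\frac{\beta}{\gamma}\|u-w\|_\lambda^2$, so
$\|w-u^*\|_\lambda^2\le\|u-u^*\|_\lambda^2
-(\frac{2\beta}{\gamma}-1)\|u-w\|_\lambda^2$.
\end{proof}

The two parameter conditions of \cite{CHZ16} say exactly that $2\beta/\gamma-1$
and $1-\theta$ are positive.

\begin{theorem}[{\cite[Theorem 3.1]{CHZ16}}]\label{thm:main}
Suppose that $0<\lambda<1/\lambda_{\max}(BB^T)$ and $0<\gamma<2\beta$. From any
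starting point, the iterates $u^k=(v^k,x^k)$ of \eqref{eq:pdfp} are bounded and
tend to a fixed point of $T$, and the limit of $x^k$ solves \eqref{eq:problem}.
\end{theorem}

\begin{proof}
Take a fixed point $u^*$. By \eqref{eq:descent}, $\|u^k-u^*\|_\lambda$ is
non-increasing, with limit $\ell$ say. So $\{u^k\}$ is bounded and has a cluster
point $\bar u$. By continuity $T\bar u$ is a cluster point too, and thus
$\|T\bar u-u^*\|_\lambda=\ell=\|\bar u-u^*\|_\lambda$. At $u=\bar u$, inequality
\eqref{eq:descent} now forces $u=w=p$, so $\bar u$ is a fixed point by Theorem
\ref{thm:fixed}. Consequently $\|u^k-\bar u\|_\lambda$ is non-increasing as
well. It tends to zero along a subsequence, and therefore $u^k\to\bar u$. The
last assertion follows from Theorem \ref{thm:fixed}.
\end{proof}

The proof of the main theorem is complete, and none of what follows is needed
for it.

\begin{remark}\label{rem:endpoint}
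Theorem \ref{thm:main} also holds for $\lambda=1/\lambda_{\max}(BB^T)$, a value
that \cite[Remark 3.1]{CHZ16} admits only when $f_3=0$. To prove this, let
$\theta=1$ and suppose that $\|Tu-u^*\|_\lambda=\|u-u^*\|_\lambda$. Then $w=u$,
and equality holds in \eqref{eq:main} and \eqref{eq:error}. Put $d=v^+-v$.
Equality in \eqref{eq:error} gives $y=x$ and, as $I-\lambda BB^T$ is positive
semidefinite, $\lambda BB^Td=d$. Equality in the last step of Lemma
\ref{lem:three} gives $p-Tu=e$, that is, $x^+=y-\lambda B^Td$. Hence
\[
  y=x\qquad\text{and}\qquad Bx^++v^+=By+v .
\]
Suppose that the next step, which produces $y^+$ and $v^{++}$, preserves the
distance to $u^*$ as well. Then $y^+=x^+$, and so
$v^{++}=(I-\prox_h)(By+v)=v^+$. By Theorem \ref{thm:fixed}, $Tu$ is a fixed
point. In the proof of Theorem \ref{thm:main}, the cluster points $\bar u$,
$T\bar u$ and $T^2\bar u$ all lie at distance $\ell$ from $u^*$. Thus $T\bar u$
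is a fixed point, and $u^k\to T\bar u$ as before.
\end{remark}

\subsection{Linear rate under strong convexity}

The rate theorem of \cite{CHZ16} follows from the same application of Lemma
\ref{lem:three}.

\begin{theorem}[{\cite[Theorem 3.2]{CHZ16}}]
Let $\theta\le1$. Suppose that $f_2^*$ is $\delta$-strongly convex with
$\delta>0$, and that $I-\gamma\nabla f_1$ is $\eta_2$-Lipschitz with $\eta_2<1$.
Put $\mu=\lambda\delta/\gamma$ and $\eta=\max\{(1+\mu)^{-1/2},\eta_2\}<1$. If
$u^*$ is a fixed point of $T$, then
\[
  \|u^{k+1}-u^*\|_{(1+\mu)\lambda}\le\eta\,\|u^k-u^*\|_{(1+\mu)\lambda}.
\]
\end{theorem}

\begin{proof}
The function $h^*(v)=\frac{\gamma}{\lambda}f_2^*(\frac{\lambda}{\gamma}v)$ is
$\mu$-strongly convex. So when \eqref{eq:cycle} is used with $f=F$, $q=Tu$ and
$r=u^*$, we may add $\frac{\mu\lambda}{2}\|v^+-v^*\|^2$ to each of its last two
left sides. This adds $2\mu\lambda\|v^+-v^*\|^2$ to the left side of
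\eqref{eq:main}. With \eqref{eq:error} we get
\[
 (1+2\mu)\lambda\|v^+-v^*\|^2+\|x^+-x^*\|^2\le\|w-u^*\|_\lambda^2
 \le\lambda\|v-v^*\|^2+\eta_2^2\|x-x^*\|^2 .
\]
The left side is at least $\|Tu-u^*\|_{(1+\mu)\lambda}^2$, and the right side is
at most $\eta^2\|u-u^*\|_{(1+\mu)\lambda}^2$.
\end{proof}

\section{Connections to other proofs}\label{sec:connections}

The norm $\|\cdot\|_\lambda$ comes from \cite{CHZ16}, whose proof also rests on
subgradient inequalities at $y$, $x^+$ and $x^*$. Estimate \eqref{eq:descent} is
a reduced form of Lemma 3.2 there. The saving is in the work needed to reach the
estimate and to use it, as Table \ref{tab:comparison} shows. In particular,
$f_1$ plays no role in the derivation of \eqref{eq:main}, which is valid for any
map $G$ in \eqref{eq:form}.

\begin{table}[htp]\centering\small
\caption{The two proofs of Theorem \ref{thm:main}.}\label{tab:comparison}
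\begin{tabular}{|p{2.4cm}|p{6.6cm}|p{5.2cm}|}
\hline
 & Proof in \cite{CHZ16} & Present proof\\ \hline
Proximal steps & Separate primal and dual estimates, carrying inner products and
values of $f_3$ (Lemma 3.1) & One three-point inequality for $P$\\ \hline
Cross terms & Terms in $B$ and $\nabla f_1$ regrouped into four residuals
(Lemma 3.2) & Removed by $\langle Su,u\rangle_\lambda=0$\\ \hline
Limit & Eight limit relations giving $u^{k+1}-u^k\to0$ (Lemma 3.3), then a
quoted convergence lemma (Lemma 2.3) & $u=w=p$ at a cluster point\\ \hline
\end{tabular}
\end{table}

Lemma \ref{lem:three} is a form of the estimate behind Korpelevich's method
\cite{K76} and Nemirovski's prox-method \cite{N04}. Summing \eqref{eq:cycle}
expresses the $3$-cyclic monotonicity of $\partial f$, which Tran-Dinh
\cite{T23} uses in the same way for extragradient methods. Inequality
\eqref{eq:error} is a relative error condition of the kind studied by Solodov
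and Svaiter \cite{SS99}.

One might hope for a still shorter proof from the theory of nonexpansive
operators. Two examples show what stands in the way.

First, $T$ need not be nonexpansive in any norm. Take $m=n=1$, $B=1$, $f_1=0$,
and let $f_2$ and $f_3$ be the indicator functions of $\{1\}$ and $[0,+\infty)$.
On the open strip $-\lambda<x-\lambda v<0$ we have $y=0$ and
$T(v,x)=(v-1,\ x-\lambda v+\lambda)$. The linear part is a shear. Its powers are
unbounded, so each of its operator norms exceeds $1$. Thus the convergence
theorem for averaged operators cannot be applied to $T$.

Second, firm nonexpansiveness of $\prox_{\gamma f_3}$, which is the case $a=b$
of Lemma \ref{lem:three}, is not enough. On $\mathbb{R}^2=\mathbb{C}$ take $B=I$,
$f_1=0$, and let $f_2$ be the indicator function of $\{0\}$. Replace
$\prox_{\gamma f_3}$ by multiplication by $\zeta=(1+i)/2$, which is firmly
nonexpansive because $|\zeta|^2=\operatorname{Re}\zeta$. Then $T$ is a linear map
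of $\mathbb{C}^2$ with trace $(1+\zeta)(1-\lambda\zeta)$ and determinant
$\zeta(1-\lambda\zeta)$. At $\lambda=1$ its eigenvalues satisfy
$t_1+t_2=1-i/2$ and $t_1t_2=1/2$. The parallelogram law gives
$|t_1|^2+|t_2|^2=(5+\sqrt{41})/8$, whence
\[
  (1-|t_1|^2)(1-|t_2|^2)=(5-\sqrt{41})/8<0 .
\]
So the spectral radius exceeds $1$. By continuity, the iteration has unbounded
orbits for all $\lambda<1$ close to $1$. Every proof of Theorem \ref{thm:main}
must therefore use a further property of $\prox_{\gamma f_3}$, and Lemma
\ref{lem:three} supplies one by adding a single point.

\section{Conclusion}

Written in the form \eqref{eq:form}, a PDFP step consists of two evaluations of
one proximity operator, coupled through a skew map. The convergence theorem of
Chen, Huang and Zhang then follows from one three-point inequality, the
Baillon--Haddad inequality and compactness. The equality case of the same
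estimate gives convergence at $\lambda=1/\lambda_{\max}(BB^T)$, so the parameter
range obtained in \cite{CHZ13} for $f_3=0$ is valid for every $f_3$.

\end{document}
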